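# The Width of a Shadow: Ancilla Lower Bounds for Directional Derivatives of Parametrized Quantum Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Shadow Descent (SSD) obtains an unbiased directional derivative of a $d$-parameter quantum circuit from one or two circuits with about $\log_2 d$ ancillary qubits. We determine how far this can be improved. Our circuits call the fixed gates of the ansatz as black boxes, once each and in order. They may apply arbitrary unitaries in between and measure any observable, and their outputs are combined linearly. We assume at least $\log_2(2d+3)$ main qubits and a direction without zero entries.

With $a\ge1$ ancillas, the least number of distinct circuits that gives an unbiased estimate is exactly $\lceil d/(2^a-1)\rceil$. Without ancillas it is $2d$. For $m$ circuits with $2\le N=m2^a<d$, the least worst-case bias at second moment $\Lambda^2$ is $\Theta(\Lambda^{-N})$ as $\Lambda\to\infty$, which is the order of an $N$-point finite difference. For typical Gaussian directions and second moment $16\|v\|_1^2$, a single circuit with relative bias $b$ needs $(1+o(1))\log_2\min\{d,\log(1/b)\}$ ancillas, and that many suffice.

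## 1. Introduction

The Parameter-Shift Rule (PSR) [2] computes the gradient of a Parametrized Quantum Circuit (PQC) from $2d$ circuits. SPSA [3] uses two circuits to estimate a directional derivative, but its estimate is biased. Pramanik and Chandra [1] remove the bias with Inner Product Circuits (IPCs). They use two circuits with $\lceil\log_2 d\rceil$ ancillas, or one circuit with one more ancilla, and feed the result to their SSD algorithm.

The ancillas of an IPC only record which parameter is shifted. One might expect a more coherent construction to need far fewer, since Quantum Signal Processing often works with a single ancilla. We show that at most one ancilla can be saved without introducing bias, and we determine the bias incurred by saving more.

Section 1.1 fixes the model, Section 2 summarizes the results, and Section 3 relates them to earlier work. Section 4 gives the constructions and Section 5 proves the lower bounds. Section 6 applies both to SSD, and Section 7 concludes.

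### 1.1 Problem-Setting and Assumptions

The main register has $n$ qubits and dimension $Q=2^n$. The objective is
$$
f(\theta)=\langle\psi(\theta)|H|\psi(\theta)\rangle,\qquad |\psi(\theta)\rangle=V_dU_d(\theta_d)\cdots V_1U_1(\theta_1)|\iota\rangle ,
$$
where $U_j(t)=e^{-it\sigma_j/2}$. In this normalization the PSR reads $\partial_jf(\theta)=\frac12[f(\theta+\frac\pi2e_j)-f(\theta-\frac\pi2e_j)]$. The quantity to be estimated is $D_v=\langle\nabla f(\theta),v\rangle$.

**Assumption 1.** Each $\sigma_j$ is a non-identity Pauli string, the extreme eigenvalues of $H$ are $\pm1$, and $v\in\mathbb R^d$ has no zero entry. Circuits may depend on $\theta$, $v$, $H$ and the $\sigma_j$. They may not depend on the *instance* $(\iota,V_1,\dots,V_d)$, which consists of an arbitrary state and arbitrary unitaries.

**Assumption 2.** $Q\ge2d+3$.

Both assumptions are in force throughout. The IPCs do not depend on the instance, and the main experiment of [1] has $n=10$ and $d=120$.

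**Definition 1.** A *circuit of width $W$* consists of unitaries $T_1,\dots,T_d$ and a Hermitian operator $M$ on $\mathbb C^Q\otimes\mathbb C^W$. It measures $M$ in the state
$$
(V_d\otimes I)T_d\cdots(V_1\otimes I)T_1\,|\iota\rangle|0\rangle .
$$
It is *controlled* if every $T_j$ has the form
$$
\tfrac12(I+\sigma_j)\otimes A_j^++\tfrac12(I-\sigma_j)\otimes A_j^- \tag{1}
$$
with $A_j^\pm$ unitary.

Thus $a$ ancillas give width $2^a$. Controlled circuits include the IPCs, Hadamard tests, and any mixture of ancilla gates with ancilla-controlled rotations $U_j$. Mid-circuit measurements and resets must be deferred, and the qubits this takes count toward the width.

**Definition 2.** A *scheme* has $m$ circuits, of widths $W_1,\dots,W_m$. It picks circuit $c$ with probability $p_c$ and returns the measured value $X$. Its *total width*, *bias* and *second moment* are
$$
N=\sum_cW_c,\qquad \beta=\sup|\mathbb EX-D_v|,\qquad \sup\mathbb EX^2,
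$$
where the suprema are over instances.

After rescaling the observables, any fixed linear combination of $m$ expectation values is the mean of a scheme. Note that $m$ counts distinct circuits and not shots.

**Definition 3.** A direction $v$ is *spread* if at least $d/2$ of its entries satisfy $|v_j|\ge\|v\|_1/(2d)$.

The Gaussian directions of SSD are spread with probability $1-e^{-\Omega(d)}$, because $\Pr(|v_j|\ge\frac12)>0.6$ and $\mathbb E|v_j|<0.8$.

## 2. Main Contributions

First, we characterize unbiased schemes. One exists with widths $W_1,\dots,W_m$ if and only if
$$
\sum_{c=1}^m\max\{W_c-1,\tfrac12\}\ \ge\ d \tag{2}
$$
(Theorem 1). For controlled circuits, (2) remains necessary when the ansatz may be run backward and forward, with up to $2^{n-2}-1$ controlled gates per circuit (Theorem 4).

Next, we find the optimal order of the bias for every total width $2\le N<d$. At second moment $\Lambda^2$ the least bias is $\Theta(\Lambda^{-N})$, with constants depending only on $N$ and $v$ (Proposition 2 and Theorem 2). In this range, interference and entanglement cannot improve on the order of a classical $N$-point difference formula.

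Finally, we determine the number of ancillas needed for a prescribed bias along a spread direction. The answer is tight up to an additive constant for controlled circuits, and up to a lower-order term in general (Theorem 3 and Corollary 1).

## 3. Motivation

A central difference with step $\mu$ has bias of order $\mu^2$ and noise of order $1/\mu$. This tension, analyzed for PQCs in [4], is the reason given in [1] for introducing IPCs. In our terms, the central difference has total width $2$ and bias $O(\Lambda^{-2})$, while the IPCs have total width $2d$ and no bias. We ask what is possible in between.

For rules without ancillas, the number of distinct circuits is a standard resource [5]. Optimal variances [6] and the impossibility of one-sided rules [7] are known for a single parameter. For rules that only shift parameters, the count $2d$ corresponds to the rank of a tangent vector to a Segre–Veronese variety [8]. Circuits with ancillas that measure derivatives or combine several Hadamard tests appear in [9, 10, 11]. Our two constructions are adaptations of known techniques, and the new content is in the lower bounds.

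The closest lower bounds concern block encodings.

- Chakraborty et al. [12] show that an exact linear combination of $d$ unitaries needs $\Omega(\log d)$ ancillas, in a circuit family that generalizes the construction of [13].
- Vasconcelos and Gilyén [14] prove a logarithmic bound for exact products of block encodings, by dimension counting in a specified circuit class. They also show that approximation can evade it.
- Zhang and Shao [15] prove an ancilla–query trade-off for approximate linear combinations of arbitrary black-box unitaries. Their proof separates a polynomial in these unitaries into homogeneous parts, whereas our generators square to the identity.
- Layer factorizations for free reflections, with ancilla bounds for degree-preserving completions, are developed in [16].

These results concern one circuit that implements a prescribed operator. A scheme only has to produce the right mean, so errors may cancel between outcomes and between circuits. It may also use the main register as workspace. Our proofs allow for both possibilities.

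The idea that a reversible machine must keep enlarging the space it occupies is familiar from quantum automata [17]. We use quantitative forms of it.

## 4. Estimating Directional Derivatives with Narrow Circuits

The first construction is a Hadamard test [9] with an index register [13].

**Proposition 1.** *If (2) holds, there is an unbiased controlled scheme with these widths and with $|X|\le\|v\|_1$.*

*Proof.* Assign at most $W_c-1$ coordinates to each circuit of width $W_c\ge2$, and one coordinate to each pair of circuits of width one. Since $d$ is an integer, (2) lets us assign every coordinate exactly once.

Suppose a circuit receives the set $J$, and put $w=\sum_{j\in J}|v_j|$. Prepare its ancilla in the state
$$
\tfrac1{\sqrt2}\Big(|0\rangle+\sum_{j\in J}\sqrt{|v_j|/w}\,|j\rangle\Big).
$$
After $U_j(\theta_j)$, apply $U_j(\pi)$ controlled on $|j\rangle$. Branch $0$ then carries $\psi$, and branch $j$ carries $2\partial_j\psi$.

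Let $|u\rangle=\sum_{j\in J}\operatorname{sgn}(v_j)\sqrt{|v_j|/w}\,|j\rangle$. The observable $H\otimes(|0\rangle\langle u|+|u\rangle\langle0|)$ has norm one and mean $w^{-1}\sum_{j\in J}v_j\partial_jf$. For $J=\{j\}$, a fair choice between the two signed PSR circuits has the same mean. Choose each set $J$ with probability $w/\|v\|_1$ and multiply the outcome by $\|v\|_1$. ∎

The second construction stores the nodes of a classical difference formula in the ancilla. Let $N\ge2$, and let $\mathsf C$ be the Chebyshev polynomial of degree $N$, with zeros $x_1,\dots,x_N$. Let $x_0$ be a critical point of $\mathsf C$ nearest to zero, so that $|x_0|\le\frac12$ and $|\mathsf C(x_0)|=1$. Put
$$
c_k=-\frac{\mathsf C(x_0)}{(x_0-x_k)^2\,\mathsf C'(x_k)}\qquad(1\le k\le N).
$$

> **Algorithm 1: Difference Circuit**
>
> **Inputs:** $\theta$, $v$, width $N\ge2$, range $\Lambda>0$.
>
> 1. Set $h=4N/(3\Lambda)$ and prepare the ancilla in $\sum_k\sqrt{|c_k|/\|c\|_1}\,|k\rangle$.
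> 2. For $j=1,\dots,d$, apply $\sum_kU_j\big(\theta_j+h(x_k-x_0)v_j\big)\otimes|k\rangle\langle k|$ and then $V_j$.
> 3. Measure $(\|c\|_1/h)\,H\otimes\sum_k\operatorname{sgn}(c_k)|k\rangle\langle k|$.
>
> **Output:** the measured value $X$.

**Proposition 2.** *Algorithm 1 has $|X|\le\Lambda$ and*
$$
\beta\le\|v\|_1\big(2\|v\|_1/\Lambda\big)^N .
$$
*A controlled scheme with the same guarantees exists for any widths that sum to $N$.*

*Proof.* We have $|\mathsf C'(x_k)|\ge N$. Chebyshev's differential equation gives
$$
\sum_k(x_0-x_k)^{-2}=-\frac{\mathsf C''(x_0)}{\mathsf C(x_0)}=\frac{N^2}{1-x_0^2}.
$$
Hence $\|c\|_1\le4N/3$ and $|X|\le\Lambda$.

Let $F(x)=f(\theta+h(x-x_0)v)$, and let $P$ be its interpolating polynomial at $x_1,\dots,x_N$. Then $F'(x_0)=hD_v$ and $P'(x_0)=\sum_kc_kF(x_k)=h\,\mathbb EX$. Iterating the PSR bounds every mixed partial derivative of $f$ by one, so $|F^{(N+1)}|\le(h\|v\|_1)^{N+1}$.

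In terms of divided differences, $F(x)-P(x)=2^{1-N}\mathsf C(x)F[x_1,\dots,x_N,x]$. Differentiating at $x_0$, where $\mathsf C'$ vanishes, gives
$$
\beta\le\frac{2^{1-N}h^N\|v\|_1^{N+1}}{(N+1)!}\le\|v\|_1\Big(\frac{2e\|v\|_1}{3\Lambda}\Big)^N ,
$$
and $2e/3<2$. The ancilla acts only as a random label, so its $N$ values can be shared out among several circuits. ∎

## 5. Lower Bounds

### 5.1 From expectation values to amplitudes

We begin with three reductions.

*Centering.* Replacing $V_j$ by $V_jU_j(\theta_j)$ and $T_j$ by $U_j(\theta_j)^\dagger T_j$, we may take $\theta=0$.

*Merging.* Cut $\{1,\dots,d\}$ into $k$ nonempty intervals. The *weight* $w_j$ of the $j$th interval is the sum of $|v_i|$ over it. Whenever $i$ and $i+1$ lie in one interval, fix $V_i$ so that it conjugates $\operatorname{sgn}(v_i)\sigma_i$ to $\operatorname{sgn}(v_{i+1})\sigma_{i+1}$.

For an interval $\{s,\dots,t\}$, put $R=V_{t-1}\cdots V_s$. Along $v$, the interval acts as one parameter with generator $\operatorname{sgn}(v_s)\sigma_s$, inserted gate $R^\dagger T_tV_{t-1}\cdots V_sT_s$, and arbitrary fixed gate $V_tR$. This gives a scheme for $k$ parameters and direction $w$, whose bias and second moment are no larger. Controlled circuits stay controlled.

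We reuse the names $\sigma_j,T_j,V_j$ for the merged objects. If $v$ is spread and $k\le d/2$, each interval can be given at least $d/(4k)$ of the large entries, so that
$$
w_j\ge\|v\|_1/(8k). \tag{3}
$$

*Direct sums.* We regard the scheme as one circuit on $\mathbb C^Q\otimes\mathbb C^N$, with block-diagonal $T_j$ and $M$. The ancilla starts in the unit vector $r=\bigoplus_c\sqrt{p_c}\,|0\rangle$.

We now describe the vectors that can be reached in the ancilla. A *letter* is a functional $\omega(Z)=\operatorname{tr}(BZ)$ on $Q\times Q$ matrices, and its norm is the trace norm of $B$. Put $T[\omega]=(\omega\otimes\mathrm{id})(T)$.

Letters of norm at most one are convex combinations of letters $\langle y|\cdot|x\rangle$ with unit vectors $x,y$. For such letters $T_j[\omega]$ is a contraction. Two letters of norm one are
$$
\tau(Z)=\operatorname{tr}(Z)/Q,\qquad s_j(Z)=\operatorname{tr}(\sigma_jZ)/Q .
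$$

For a *word* $\omega=(\omega_1,\dots,\omega_k)$, define
$$
\phi(\omega)=T_k[\omega_k]\cdots T_1[\omega_1]r,\qquad e(\omega)=\prod_j\omega_j(I),\qquad g(\omega)=\sum_jw_j\,\omega_j(\sigma_j)\prod_{i\ne j}\omega_i(I).
$$
We define $\phi$ on shorter words in the same way, and write $r_j$ for its value on $j$ copies of $\tau$.

Let $h_\pm$ be unit eigenvectors of $H$ with eigenvalues $\pm1$. The operator
$$
O=\tfrac12\big(\langle h_+|M|h_+\rangle-\langle h_-|M|h_-\rangle\big)
$$
on $\mathbb C^N$ is Hermitian and block-diagonal. With inner products linear in the second argument, put
$$
\Delta(\omega',\omega)=\langle\phi(\omega'),O\phi(\omega)\rangle-\tfrac i2\Big(\overline{g(\omega')}\,e(\omega)-\overline{e(\omega')}\,g(\omega)\Big). \tag{4}
$$

**Lemma 1.** *Suppose $Q\ge N+4$. Then $|\Delta(\omega',\omega)|\le2\cdot10^k\beta$ whenever all letters have norm at most one. If the second moment is at most $\Lambda^2$, there is a vector $\chi$ such that, for all such words,*
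$$
\|\chi\|\le2\Lambda,\qquad|\langle\chi,\phi(\omega)\rangle-g(\omega)|\le\delta:=4\cdot10^k\beta. \tag{5}
$$

*Proof.* By convexity it suffices to treat $\omega_j=\langle y_j|\cdot|x_j\rangle$ and $\omega'_j=\langle y'_j|\cdot|x'_j\rangle$ with unit vectors.

*Step 1: orthogonal pairs.* Assume that $x_j\perp x_j'$ and $y_j\perp y_j'$ for all $j$. The error $\mathbb EX-D_w$ is multilinear in $|\iota\rangle\langle\iota|$ and the maps $Z\mapsto V_jZV_j^\dagger$.

Let $z,z'$ be independent uniform phases. If $\iota=(zx_1+x_1')/\sqrt2$, then
$$
\mathbb E\big[2\bar z\,|\iota\rangle\langle\iota|\big]=|x_1\rangle\langle x_1'| .
$$
Let $V_j$ send $y_j$ to $zx_{j+1}$ and $y_j'$ to $z'x_{j+1}'$, and let it be independent of the phases on the orthogonal complement. Then
$$
\mathbb E\big[\bar zz'\,V_jZV_j^\dagger\big]=\langle y_j|Z|y_j'\rangle\,|x_{j+1}\rangle\langle x_{j+1}'| .
$$
For $j=k$, take the output pair to be $(h_+\pm h_-)/\sqrt2$ and average over its two orders. The output operator becomes $B=\frac12(|h_+\rangle\langle h_+|-|h_-\rangle\langle h_-|)$, and $\operatorname{tr}(HB)=1$.

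Make all these substitutions with independent phases. Then $\mathbb EX$ becomes $\langle\phi(\omega'),O\phi(\omega)\rangle$, and $f(\mu w)$ becomes
$$
\prod_j\omega_j(U_j(\mu w_j))\,\overline{\omega_j'(U_j(\mu w_j))}.
$$
Differentiating at $\mu=0$ shows that the error becomes $\Delta$. The averaging weights have modulus two, so $|\Delta|\le2\beta$.

*Step 2: removing orthogonality.* Fix all vectors except one pair, $(x_j,x_j')$ or $(y_j,y_j')$. By (4), $\Delta$ is a sesquilinear form in this pair, and its matrix $S$ has rank at most $N+2\le Q-2$. Suppose the form is bounded by $\gamma$ on orthonormal pairs.

Given a unit vector $x$, choose a unit vector $u\in\ker S$ orthogonal to it. The component of $Sx$ orthogonal to $x$ has norm at most $\gamma$. Testing on the pair $(x\pm u)/\sqrt2$ gives $|\langle x,Sx\rangle-\langle u,Sx\rangle|\le2\gamma$, so $|\langle x,Sx\rangle|\le3\gamma$. Therefore $\|S\|\le\sqrt{10}\,\gamma$. Removing the $2k$ constraints one at a time proves the first claim.

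*Step 3: the vector $\chi$.* Let $R_1,\dots,R_k$ be independent uniform Pauli strings, and let $R_{k+1}=I$. Take $\iota=R_1h_\pm$ and $V_j=R_{j+1}R_j^\dagger$. The average of $R_j^\dagger T_jR_j$ is $I\otimes T_j[\tau]$, so the final state vector $\Phi$ has average $h_\pm\otimes r_k$.

Every instance has $\|M\Phi\|\le\Lambda$. Hence $\|M(h_\pm\otimes r_k)\|\le\Lambda$, and so $\|Or_k\|\le\Lambda$. Now set $\chi=-2iOr_k$ and take $\omega'=(\tau,\dots,\tau)$ in (4). ∎

Call a letter *null* if $\omega(I)=0$, and a word *marked* if it contains a null letter. The letter $s_j$ is null. The function $e$ vanishes on marked words, and
$$
g(\tau,\dots,\tau,s_j,\tau,\dots,\tau)=w_j,\qquad g(\omega)=0\ \text{ if $\omega$ has two null letters}. \tag{6}
$$
For a vector $\chi$, write $\chi_j=T_{j+1}[\tau]^\dagger\cdots T_k[\tau]^\dagger\chi$.

### 5.2 Unbiased schemes

**Theorem 1.** *Under Assumptions 1 and 2, an unbiased scheme with widths $W_1,\dots,W_m$ exists if and only if (2) holds. In particular, the least number of circuits is $2d$ without ancillas, and $\lceil d/(2^a-1)\rceil$ with $a\ge1$ ancillas per circuit.*

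The proof uses two lemmas. The first shows that every parameter occupies a new dimension of the ancilla.

**Lemma 2.** *If some vector $\chi$ satisfies $\langle\chi,\phi(\omega)\rangle=g(\omega)$ on all marked words of length $k$, then their images under $\phi$ span at least $k$ dimensions.*

*Proof.* Let $Y_j$ be the span of the images of the marked words of length $j$, with $Y_0=0$. Every letter satisfies $T_j[\omega]Y_{j-1}\subseteq Y_j$. Thus the unitary $T_j$ maps $\mathbb C^Q\otimes Y_{j-1}$ into $\mathbb C^Q\otimes Y_j$, and $\dim Y_j\ge\dim Y_{j-1}$.

Suppose equality holds. Then the projectors $\Pi,\Pi'$ onto $Y_{j-1},Y_j$ satisfy $(I\otimes\Pi')T_j=T_j(I\otimes\Pi)$. Put $A=T_j[s_j]$. Since $Ar_{j-1}\in Y_j$,
$$
Ar_{j-1}=\Pi'Ar_{j-1}=A\Pi r_{j-1}\in AY_{j-1}.
$$
By (6), $\chi_j$ is orthogonal to $AY_{j-1}$, while $\langle\chi_j,Ar_{j-1}\rangle=w_j\ne0$. This is a contradiction. ∎

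The second lemma accounts for cancellation between circuits.

**Lemma 3.** *Let $\phi$ be a linear map into $\bigoplus_c\mathbb C^{W_c}$, and let $e\neq0$ and $g$ be linear functionals on its domain. Suppose that (4) vanishes identically for a Hermitian $O=\bigoplus_cO_c$. Put $Y=\phi(\ker e)$ and assume:*

$(*)$ *If a vector $\chi$ supported on a set of blocks satisfies $\langle\chi,\phi(\cdot)\rangle=g$ on $\ker e$, then the projection of $Y$ onto those blocks has dimension at least $d$.*

*Then (2) holds.*

*Proof.* Let $O_c$ have $n_c^+$ positive and $n_c^-$ negative eigenvalues, and put $\mathcal S_\pm=\{c:n_c^\pm>0\}$. Let $P$ project onto the positive spectral subspace of $O$.

For $y=\phi(\xi)$ with $e(\xi)=0$, identity (4) gives $\langle y,Oy\rangle=0$. Thus $Py=0$ implies $Oy=0$. Applying (4) with a first argument outside $\ker e$ then gives $g(\xi)=0$. So the restriction of $g$ to $\ker e$ factors through $P\phi$, and $(*)$ applies to $\mathcal S_+$.

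Let $y_+$ be the projection of $y\in Y$ onto the blocks in $\mathcal S_+$. If $y_+$ lies in the negative spectral subspace of $O$, then $Py=0$. Hence $Oy=0$, which forces $y_+=0$. The projection of $Y$ therefore meets the negative subspace trivially. This proves the first inequality below, and replacing $(O,g)$ by $(-O,-g)$ proves the second:
$$
d\le\sum_{c\in\mathcal S_+}(W_c-n_c^-),\qquad d\le\sum_{c\in\mathcal S_-}(W_c-n_c^+).
$$
Add the two. An indefinite block contributes at most $2W_c-2$, and a semidefinite block contributes at most $W_c$. Finally, $\max\{2W-2,W\}=\max\{2W-2,1\}$ for every positive integer $W$. ∎

*Proof of Theorem 1.* Sufficiency is Proposition 1. Suppose an unbiased scheme violates (2). Then $N\le2d-1$, so $Q\ge N+4$.

Take $k=d$. Lemma 1 gives $\Delta=0$ on all words. Extend $\phi,e,g$ linearly to formal combinations of words. Lemma 2, applied to the restriction of the $T_j$ and $r$ to any set of blocks, gives $(*)$. Lemma 3 now yields (2), a contradiction. ∎

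### 5.3 The optimal order of the bias

**Theorem 2.** *Under Assumptions 1 and 2, let $1\le N<d$ and $\Lambda\ge\|v\|_1$. Let $w_1,\dots,w_{N+1}$ be the weights of any partition of the coordinates into $N+1$ intervals. Every scheme of total width $N$ and second moment at most $\Lambda^2$ has*
$$
\beta\ \ge\ \frac{w_1w_2\cdots w_{N+1}}{160\,(40N^{3/2}\Lambda)^N}.
$$

With Proposition 2, this shows that the least bias is $\Theta(\Lambda^{-N})$ for fixed $v$ and $2\le N<d$. The case $N=2$ says that, when $d\ge3$, neither one circuit with one ancilla nor two circuits without ancillas can beat the order of the central difference.

*Proof.* We make Lemma 2 quantitative. Merge to $k=N+1$ parameters and take $\chi,\delta$ from (5).

Let $\mathcal K_j$ be the absolutely convex hull of the images of marked words of length $j$ whose letters have norm at most one. It is a compact subset of the unit ball $\mathcal B\subset\mathbb C^N$, and $\mathcal K_0=\{0\}$. John's theorem for complex normed spaces [18], applied in the span of $\mathcal K_j$, gives a positive semidefinite $S_j$ with
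$$
S_j\mathcal B\subseteq\mathcal K_j\subseteq\sqrt N\,S_j\mathcal B .
$$
For $1\le j\le N$, let $\rho_j\le1$ be the $j$th largest eigenvalue of $S_j$. Put $\rho_0=1$ and $\rho_{N+1}=0$. We claim that
$$
w_j\rho_{j-1}\le2\delta+\kappa\rho_j\quad(1\le j\le N+1),\qquad\text{where }\kappa=4N^{3/2}\Lambda. \tag{7}
$$

We may assume $\rho_{j-1}>0$. Let $\Pi$ and $\Pi'$ project onto the span of the top $j-1$ eigenvectors of $S_{j-1}$ and $S_j$, respectively. Then
$$
\rho_{j-1}\Pi\mathcal B\subseteq\mathcal K_{j-1},\qquad\|(I-\Pi')y\|\le\sqrt N\rho_j\quad(y\in\mathcal K_j). \tag{8}
$$
Put $\gamma=\sqrt N\rho_j/\rho_{j-1}$. Every letter of norm at most one has $T_j[\omega]\mathcal K_{j-1}\subseteq\mathcal K_j$, and hence $\|(I-\Pi')T_j[\omega]\Pi\|\le\gamma$.

Unitarity turns this into a bound on the opposite corner of $T_j$. Omitting the identity on the main register, let
$$
E=(I-\Pi')T_j\Pi,\qquad F=\Pi'T_j(I-\Pi).
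$$
In ancilla bases adapted to $\Pi$ and $\Pi'$, the matrix $E$ has at most $N^2/4$ nonzero $Q\times Q$ blocks, each of operator norm at most $\gamma$. Its Frobenius norm therefore satisfies $\|E\|_{\rm F}^2\le QN^2\gamma^2/4$. Since $T_j$ is unitary,
$$
\|F\|_{\rm F}^2=Q(j-1)-\|\Pi'T_j\Pi\|_{\rm F}^2=\|E\|_{\rm F}^2 .
$$
By Cauchy–Schwarz, $\|Z[s_j]\|_{\rm F}\le\|Z\|_{\rm F}/\sqrt Q$ for every operator $Z$. So $A=T_j[s_j]$ satisfies
$$
\|\Pi'A-A\Pi\|=\|(F-E)[s_j]\|\le N\gamma .
$$

Now take the inner product of $\chi_j$ with the identity
$$
Ar_{j-1}=(I-\Pi')Ar_{j-1}+(\Pi'A-A\Pi)r_{j-1}+A\Pi r_{j-1}.
$$
By (5) and (6), the left side has modulus at least $w_j-\delta$. On the right:

- The first term contributes at most $2\Lambda\gamma$, by (8) and $Ar_{j-1}\in\mathcal K_j$.
- The second contributes at most $2\Lambda N\gamma$.
- The third contributes at most $\delta/\rho_{j-1}$, by (8) and because (5) and (6) give $|\langle\chi_j,Ay\rangle|\le\delta$ on $\mathcal K_{j-1}$.

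Multiplying by $\rho_{j-1}\le1$ proves (7).

Apply (7) for $j=1,\dots,N+1$ in turn. Since $\kappa\ge2w_j$,
$$
1\le2\delta\sum_{j=1}^{N+1}\frac{\kappa^{j-1}}{w_1\cdots w_j}\le\frac{4\delta\kappa^N}{w_1\cdots w_{N+1}} .
$$
Substituting $\delta=4\cdot10^{N+1}\beta$ completes the proof. ∎

### 5.4 The number of ancillas for a given bias

For spread directions, Theorem 2 and Proposition 2 differ by a factor $N^{O(N)}$. The next bound has a weaker exponent but avoids this factor for controlled circuits. Below, $C,C_1,C_2$ are absolute constants.

**Theorem 3.** *Under Assumptions 1 and 2, let $v$ be spread, $N\le d/8$ and $K\ge1$. Every controlled scheme of total width $N$ and second moment at most $K^2\|v\|_1^2$ has*
$$
\beta\ge\|v\|_1\,(CK)^{-2N-4}.
$$

*Proof.* Put $\Lambda=K\|v\|_1$. By (3), merge to $k=4N$ parameters with $w_j\ge w_*:=\|v\|_1/(32N)$. The letters $\tau\pm s_j$ have norm one, and $T_j[\tau\pm s_j]=A_j^\pm$. For $x\in\{\pm1\}^k$, write $\phi_j=A_j^{x_j}\cdots A_1^{x_1}r$. Then (5) reads
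$$
\Big|\langle\chi,\phi_k\rangle-\sum_jw_jx_j\Big|\le\delta. \tag{9}
$$
By changing the ancilla basis after each step, we may assume $A_j^-=I$. Put $\lambda=\delta/\Lambda$, which is positive by Theorem 2. If $\lambda>1$ the claim is immediate, so assume $\lambda\le1$.

*Step 1: a gate at which the occupied volume grows little.* For uniform $x$ we have $\mathbb E\phi_j=r_j$. The matrices $\Sigma_j=\operatorname{Cov}(\phi_j)+\lambda^2I$ satisfy
$$
\Sigma_j=\tfrac12(\Sigma_{j-1}+A\Sigma_{j-1}A^\dagger)+\tfrac14yy^\dagger,\qquad A=A_j^+,\quad y=(A-I)r_{j-1}.
$$
Also $\det\Sigma_0=\lambda^{2N}$ and $\det\Sigma_k\le2^N$. Hence some $j$ has $\det\Sigma_j/\det\Sigma_{j-1}\le R:=2\lambda^{-1/2}$.

Fix this $j$, and put $S=\Sigma_{j-1}^{1/2}$, $\tilde A=S^{-1}AS$ and $\tilde y=S^{-1}y$. Then $\det(I+\tilde A\tilde A^\dagger+\frac12\tilde y\tilde y^\dagger)\le2^NR$. Writing $\nu_i$ for the singular values of $\tilde A$, we obtain
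$$
\prod_i(1+\nu_i^2)\le2^NR,\qquad\|\tilde y\|^2\le2^{N+1}R. \tag{10}
$$

*Step 2: the effect of this gate is nearly constant.* Let $z=(A-I)^\dagger\chi_j$, so that $\|z\|\le4\Lambda$. Subtract the two cases $x_j=\pm1$ of (9) and average over the later signs. This gives $|\langle z,\phi_{j-1}\rangle-2w_j|\le2\delta$ for every $x$. Therefore
$$
|\langle\chi_j,y\rangle|\ge2w_*-2\delta,\qquad\|Sz\|^2=\operatorname{Var}\langle z,\phi_{j-1}\rangle+\lambda^2\|z\|^2\le20\delta^2 .
$$

*Step 3: iterating the gate.* Let $t=\lceil4\Lambda/w_*\rceil$, so that $128NK\le t\le129NK$. There is a polynomial $q$ of degree $t-2$, with coefficients in $[0,1]$, such that
$$
(\zeta^t-1)/t=(\zeta-1)+(\zeta-1)^2q(\zeta).
$$
Substitute $A$, apply both sides to $r_{j-1}$, and take the inner product with $\chi_j$. The left side has modulus at most $4\Lambda/t\le w_*$. The right side is $\langle\chi_j,y\rangle+\langle Sz,q(\tilde A)\tilde y\rangle$. Thus
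$$
w_*\le2\delta+5\delta\,\|q(\tilde A)\|\,\|\tilde y\|. \tag{11}
$$

On the circle $|\zeta|=1+N/t$ we have $|q(\zeta)|\le te^N$. Since $\tilde A$ is similar to a unitary, we also have $|\det(\zeta-\tilde A)|\ge(N/t)^N$ there. The singular values of $\zeta-\tilde A$ are at most $2+\nu_i\le\sqrt{5(1+\nu_i^2)}$. So (10) gives
$$
\|(\zeta-\tilde A)^{-1}\|\le(t/N)^N(10^NR)^{1/2}.
$$
Cauchy's formula now yields $\|q(\tilde A)\|\le2te^N(t/N)^N(10^NR)^{1/2}$.

Insert this bound and (10) into (11), and divide by $\Lambda$:
$$
\frac1{32NK}\le\lambda^{1/2}(C_1K)^{N+1}.
$$
Hence $\lambda\ge(C_2K)^{-2N-4}$. The theorem follows because $\beta=\lambda K\|v\|_1/(4\cdot10^{4N})$. ∎

**Corollary 1.** *Under Assumptions 1 and 2, let $d\ge2$, let $v$ be spread, and let $K\ge4$ and $0<b\le\frac12$. Put*
$$
N_*=\min\Big\{d,\ 2+\frac{\log(1/b)}{\log K}\Big\}.
$$
*Consider schemes with bias at most $b\|v\|_1$ and second moment at most $K^2\|v\|_1^2$.*

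1. *A single controlled circuit of width $O(N_*)$ meets these requirements.*
2. *Every such controlled scheme has total width $\Omega(N_*)$.*
3. *Every such scheme has total width $\Omega(N_*/\log N_*)$.*

*Thus the optimal single controlled circuit has $\log_2N_*\pm O(1)$ ancillas, and arbitrary gates save at most $\log_2\log_2N_*+O(1)$ of them.*

*Proof.* Part 1 follows from Propositions 1 and 2, since $\log(K/2)\ge\frac12\log K$. For part 2, either $N>d/8$, or Theorem 3 gives $\log(1/b)=O(N\log K)$. For part 3, either $N+1>d/2$, or Theorem 2 and (3) give $\log(1/b)=O(N\log(2N)\log K)$. ∎

### 5.5 Backward passes

A *multi-pass circuit* keeps a position $j\in\{1,\dots,d\}$, starting at $1$, and follows a fixed sequence of moves. A move does one of the following:

- It applies a gate of the form (1) at the current position.
- It advances by applying $V_jU_j(\theta_j)$.
- It retreats by applying the inverse of the preceding layer.

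The circuit ends at position $d$, applies the last layer, and measures an arbitrary observable.

**Theorem 4.** *Under Assumption 1, consider an unbiased scheme of multi-pass circuits, each containing at most $2^{n-2}-1$ gates of the form (1). Its widths satisfy (2).*

Let $\Gamma$ be the group generated by $\mathsf g_1,\dots,\mathsf g_d$ subject only to $\mathsf g_j^2=1$, and let $|u|$ denote reduced word length. Call a finitely supported family of vectors $(\phi_u)_{u\in\Gamma}$ *isometric* if
$$
\sum_{u^{-1}u'=h}\langle\phi_u,\phi_{u'}\rangle=0\qquad\text{for all }h\ne1. \tag{12}
$$
This says that $\phi=\sum_uu\otimes\phi_u$ has $\phi^\dagger\phi$ scalar in the group algebra.

The next lemma replaces Lemma 2. Its proof applies layer stripping from Quantum Signal Processing [19]; see [16] for layer factorizations over free reflections.

**Lemma 4.** *Let $(\phi_u)$ be isometric. Suppose some $\chi$ has $\langle\chi,\phi_{\mathsf g_j}\rangle\ne0$ for every $j$, and $\langle\chi,\phi_u\rangle=0$ whenever $|u|\ge2$. Then $Y=\operatorname{span}\{\phi_u:u\ne1\}$ has dimension at least $d$.*

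*Proof.* Let $\ell$ be the greatest length in the support. Let $E_j$ be spanned by the $\phi_u$ for which $|u|=\ell$ and $u$ begins with $\mathsf g_j$. Equation (12) with $|h|=2\ell$ shows that the $E_j$ are mutually orthogonal. If $\ell=1$, they are all nonzero and we are done.

Suppose $\ell\ge2$ and fix $j$. Let $u,u'$ range over the words of length $\ell-1$ that do not begin with $\mathsf g_j$. Taking $h=u^{-1}\mathsf g_ju'$ in (12) gives
$$
\langle\phi_{\mathsf g_ju},\phi_{u'}\rangle+\langle\phi_u,\phi_{\mathsf g_ju'}\rangle=0 .
$$
So the families $\phi_u-\phi_{\mathsf g_ju}$ and $\phi_u+\phi_{\mathsf g_ju}$ have the same Gram matrix. They also have the same projections onto $E_j^\perp$. Some unitary $A$, equal to the identity on $E_j^\perp$, therefore maps the first family to the second.

Multiply $\phi$ on the left by the unitary $\frac12(1+\mathsf g_j)\otimes I+\frac12(1-\mathsf g_j)\otimes A$. The result is isometric, and its coefficient at any $u\in\Gamma$ is
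$$
\phi_u+\tfrac12(A-I)(\phi_u-\phi_{\mathsf g_ju}).
$$
All changes lie in $E_j\subseteq Y\cap\chi^\perp$, so the hypotheses persist and $Y$ does not grow. The coefficients of length $\ell$ that begin with $\mathsf g_j$ become zero. The other coefficients of length $\ell$ lie in $E_j^\perp$, so they are unchanged and no longer words appear. Doing this for each $j$ lowers $\ell$, and induction completes the proof. ∎

*Proof of Theorem 4.* Absorb $U_j(\theta_j)$ into $V_j$. The operators $G_j=(V_d\cdots V_j)\sigma_j(V_d\cdots V_j)^\dagger$ range independently over all traceless Hermitian involutions. Independently of them, $\psi=V_d\cdots V_1\iota$ ranges over all states.

The final state of the direct-sum circuit is $\sum_uu(G)\psi\otimes\phi_u$. Here the $\phi_u$ do not depend on the instance and vanish for $|u|>Q/4-1$. They form an isometric family on every set of blocks, because each gate is unitary over the group algebra.

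Define $e(1)=1$ and $g(\mathsf g_j)=v_j$, with both functions zero elsewhere on $\Gamma$. Define $\Delta$ by (4). We may replace $(G,\psi)$ by $(VGV^\dagger,V\psi)$ for any unitary $V$. Applying the substitutions of Step 1 of Lemma 1 to $\psi$ and $V$ gives, for orthonormal pairs $(x,x')$ and $(y,y')$,
$$
\sum_{u',u}\Delta(u',u)\,\overline{\langle y'|u'(G)|x'\rangle}\,\langle y|u(G)|x\rangle=0. \tag{13}
$$

Suppose $\Delta(u_0',u_0)\ne0$, with $|u_0|+|u_0'|$ maximal. Lay out two disjoint paths of basis vectors, from $x$ to $y$ and from $x'$ to $y'$. Label their edges by the letters of $u_0$ and $u_0'$, read from right to left. Let $G_j$ swap the ends of each edge labelled $\mathsf g_j$ and fix the other path vertices. The paths use at most $Q/2$ vectors, so signs on the remaining vectors can make $G_j$ traceless.

A word that takes $x$ to $y$ is either $u_0$ or longer, and likewise on the second path. Hence (13) has exactly one nonzero term, which is impossible. So $\Delta=0$. Lemma 4 gives $(*)$, and Lemma 3 gives (2). ∎

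## 6. Consequences for SSD

For the dimensions of the main experiment in [1], namely $d=120$ and $n=10$, Theorem 1 gives these exact values.

| Ancillas per circuit | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Fewest circuits for an unbiased estimate | 240 | 120 | 40 | 18 | 8 | 4 | 2 | 1 |

The IPCs use seven ancillas with two circuits, or eight with one. For every $d$, Theorem 1 shows that each version is within one ancilla of optimal. A small bias permits a much larger saving.

**Proposition 3.** *Let $f$ be $L$-smooth with minimum $f^*$. Run the SSD update $\theta^{(t+1)}=\theta^{(t)}-\alpha Xv$ with $\alpha>0$ and a fresh $v\sim\mathcal N(0,I)$ at each step. Obtain $X$ from one shot of Algorithm 1 with $\Lambda=4\|v\|_1$. Then*
$$
\min_{0\le t<T}\mathbb E\|\nabla f(\theta^{(t)})\|^2\le\frac{2(f(\theta^{(0)})-f^*)}{\alpha T}+16L\alpha d^2(d+2)+4^{-N}d^2 .
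$$

*Proof.* Condition on $\theta^{(t)}$. Proposition 2 and $\mathbb E\|v\|_1^2\le d^2$ give
$$
\mathbb E[X\langle\nabla f,v\rangle]\ge\|\nabla f\|^2-2^{-N}d\,\|\nabla f\|\ge\tfrac12\big(\|\nabla f\|^2-4^{-N}d^2\big).
$$
Also $\mathbb E[X^2\|v\|_2^2]\le16d\,\mathbb E\|v\|_2^4=16d^2(d+2)$. Insert both bounds in the descent inequality for $L$-smooth functions and sum over $t$. ∎

The first two terms are those of Theorem 1 of [1], with its variance parameter set to $\eta^2=16d(d+2)$. For a Pauli observable, one shot of each IPC also has variance $\Theta(d^2)$ on average over $v$. For $d\ge2$ and $\varepsilon\le1$, the last term is at most $\varepsilon^2/4$ once $N\ge\log_2(2d/\varepsilon)$. So $\lceil\log_2\log_2(2d/\varepsilon)\rceil$ ancillas give SSD a guarantee of the same order for reaching an $\varepsilon$-stationary point.

## 7. Conclusions

In the black-box model of Section 1.1, we found the exact trade-off between ancillas and distinct circuits for unbiased directional derivatives. The IPCs are within one qubit of it. For total width $2\le N<d$, the best order of the bias is that of an $N$-point finite difference, whatever gates and measurements are used.

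These are worst-case bounds for linear combinations of circuit outputs, and they do not bound the total number of shots used in training. Two questions remain open. One is whether arbitrary gates can achieve the lower-order saving that Corollary 1 leaves room for. The other is how the least bias falls with the number of backward passes.

## References

[1] S. Pramanik and M. G. Chandra, "Stochastic Shadow Descent: Training parametrized quantum circuits with shadows of gradients," arXiv:2511.12168.

[2] M. Schuld, V. Bergholm, C. Gogolin, J. Izaac and N. Killoran, "Evaluating analytic gradients on quantum hardware," *Phys. Rev. A* 99, 2019.

[3] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Automat. Control* 37, 1992.

[4] A. Mari, T. R. Bromley and N. Killoran, "Estimating the gradient and higher-order derivatives on quantum hardware," arXiv:2008.06517.

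[5] D. Wierichs, J. Izaac, C. Wang and C. Y.-Y. Lin, "General parameter-shift rules for quantum gradients," arXiv:2107.12390.

[6] D. O. Theis, "Optimality of finite-support parameter shift rules for derivatives of variational quantum circuits," arXiv:2112.14669.

[7] T. Hubregtsen, F. Wilde, S. Qasim and J. Eisert, "Single-component gradient rules for variational quantum algorithms," arXiv:2106.01388.

[8] E. Ballico and A. Bernardi, "A uniqueness result on the decompositions of a bi-homogeneous polynomial," *Linear Multilinear Algebra* 65, 2017.

[9] A. Harrow and J. Napp, "Low-depth gradient measurements can improve convergence in variational hybrid quantum-classical algorithms," arXiv:1901.05374.

[10] F. Preti et al., "Gradients, parallelism, and variance of quantum estimates," arXiv:2509.11214.

[11] S. Imamura and S. Todo, "Parallel Hadamard test," arXiv:2607.12344.

[12] S. Chakraborty, S. Hazra, T. Li, C. Shao, X. Wang and Y. Zhang, "Quantum singular value transformation without block encodings: Near-optimal complexity with minimal ancilla," arXiv:2504.02385.

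[13] A. M. Childs and N. Wiebe, "Hamiltonian simulation using linear combinations of unitary operations," *Quantum Inf. Comput.* 12, 2012.

[14] F. Vasconcelos and A. Gilyén, "Methods for reducing ancilla-overhead in block encodings," arXiv:2507.07900.

[15] Y. Zhang and C. Shao, "Quantum space-depth tradeoffs for coherent block encodings," arXiv:2607.01843.

[16] "Free-reflection quantum signal processing," arXiv:2612.21570.

[17] A. Nayak, "Optimal lower bounds for quantum automata and random access codes," *Proc. FOCS*, 1999.

[18] N. Tomczak-Jaegermann, *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*, Longman, 1989.

[19] J. Haah, "Product decomposition of periodic functions in quantum signal processing," *Quantum* 3, 2019.
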